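# Finite-Time Reachability Determines Goal-Reaching Geometry at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal-conditioned critic can be built from two separately estimated ingredients: the shape of the maze, and a finite-horizon Hamiltonian recording how far the robot can move its goal coordinates in $k$ steps without walls. We determine how accurate this construction is for deterministic systems with arbitrary state spaces. Suppose the convex hulls of the reachable sets differ by at most $M$ across states, and the maze has feature size $\rho$. For distant goals, the critic then has relative error $O(M/k+\omega(M/\rho))$. Here $\omega(u)$ is $u^{2/3}$ for smooth walls, $u^{1/2}$ for Lipschitz walls, and $u\log(1/u)$ for planar grid mazes. A policy that executes only Hamiltonian maximizers achieves the same accuracy. All three rates are optimal among methods that see the maze and the goal-coordinate reachable sets.

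## 1 Introduction

Goal-conditioned reinforcement learning (GCRL) seeks one value function that describes the cost of reaching every goal. For a legged robot in a maze, this cost depends on a high-dimensional body, its contacts with the ground, and walls many steps away. A basic question is how much of that information the critic needs.

Optimal reaching costs form a quasimetric, so they can be learned by making distances as large as local constraints allow. QRL takes these constraints from observed transitions (Wang et al., 2023), and its Eikonal variant takes them from an isotropic motion model (Giammarino & Qureshi, 2026). ReQRL (Yamada et al., 2026) takes them from $k$-step reachability and makes three simplifications. It keeps only the goal coordinates, it linearizes the critic over the whole horizon, and it estimates dynamics separately from walls.

ReQRL performs well, but its theory does not cover this combination. Its value bound (Yamada et al., 2026, Theorem B.4) concerns a full-state critic with Lipschitz gradient, constrained by reachable sets that already account for the walls. The Taylor remainder in that bound grows with the distance traveled over one horizon.

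**This paper.** We ask: *how accurately do wall-free reachability and the shape of the maze determine the optimal value?* We give matching upper and lower bounds. The robot enters through a convex body and one number, the *spread* of its Hamiltonian across states. We need no smoothness, periodicity, or controllability of the internal state.

Our contributions: **(a)** we bound the value error of the decoupled critic in three classes of mazes, and show that a spread assumption is necessary; **(b)** we prove that no method using the same information has a better rate, even if it keeps the nonconvex reachable sets at every state; and **(c)** we turn Hamiltonian maximizers into a near-optimal feasible policy, using a tracking result that confines errors to a chosen side of a path.

## 2 Background

**Goal-conditioned RL.** A *system* consists of sets $\mathcal S,\mathcal A$, a transition map $\mathcal T:\mathcal S\times\mathcal A\to\mathcal S$, and goal coordinates $x_s\in\mathbb R^n$, which we call the position. We choose units so that each step changes the position by at most $1$ in the Euclidean norm $|\cdot|$. The closed unit ball is $\mathbb B$.

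A *maze* is a closed connected set $\Omega\subseteq\mathbb R^n$. As in ReQRL, the dynamics are defined independently of the maze. A trajectory is *feasible* if all its positions lie in $\Omega$. The optimal cost $d^*(s,g)$ is the least number of steps in a feasible trajectory from $s$ that ends within a given tolerance of $g\in\Omega$.

**The finite-horizon critic.** Let $\mathcal R_j(s)\subset\mathbb R^n$ be the displacements attainable from $s$ in exactly $j$ steps, ignoring walls. Put
$$
\sigma_j(s,p)=\sup_{\delta\in\mathcal R_j(s)}\langle p,\delta\rangle,\qquad H_k(s,p)=\sigma_k(s,-p)/k-1 .
$$
Thus $H_k$ is ReQRL's dynamical Hamiltonian in goal coordinates.

Let $K$ be a convex body estimating $\operatorname{conv}\mathcal R_k(s)/k$, with $0$ in its interior. Write $\sigma_K$ for its support function and $\|z\|=\min\{t\ge0:z\in tK\}$ for its gauge, which need not be symmetric. The *decoupled critic* is the quasimetric
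$$
d_K(x,g)=\min\Big\{\int\|\dot\gamma\| : \gamma \text{ is a Lipschitz path in }\Omega\text{ from }x\text{ to }g\Big\}.
$$
Classically, $d_K(\cdot,g)$ is the largest function that vanishes at $g$ and satisfies $\sigma_K(-\nabla d)\le1$, and it solves the corresponding equation with state-constraint boundary condition (Soner, 1986; Bardi & Capuzzo-Dolcetta, 1997). It is therefore the exact outcome of distance maximization under the gradient constraint. Our proofs use only the path formula.

**Mazes.** Fix $r\in(0,1]$. We consider three classes with feature size $\rho$, each with a modulus $\omega$.

- **Smooth**, $\omega(u)=u^{2/3}$. Here $\Omega=\{b\ge0\}$ for some $b:\mathbb R^n\to\mathbb R$ whose gradient is $1/\rho$-Lipschitz, has norm at most $1$, and has norm $1$ on $\{0\le b\le\rho\}$.
- **Lipschitz**, $\omega(u)=u^{1/2}$. There is a $1/\rho$-Lipschitz field $V:\Omega\to\mathbb B$ such that $x+\kappa V(x)+r\kappa\mathbb B\subseteq\Omega$ for all $x\in\Omega$ and $0\le\kappa\le\rho$.
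- **Grid**, $\omega(u)=u\log(1/u)$. Here $n=2$ and $\Omega$ is a union of closed cells of the grid $\rho\mathbb Z^2$. At no vertex are the free cells exactly two diagonally opposite ones.

The first two classes contain the closures of bounded $C^{1,1}$ and Lipschitz domains, respectively, for suitable parameters. Layouts such as those of OGBench (Park et al., 2025) become grid mazes when their walls are thickened by a quarter of a cell.

## 3 Going from Reachable Sets to Optimal Values

A robot's reachable set depends on its posture and momentum. We measure this dependence by the *spread*
$$
M_k=\sup\big\{|\sigma_j(s,p)-\sigma_j(s',p)| : j\le k,\ s,s'\in\mathcal S,\ |p|=1\big\}.
$$
Our hypothesis is that, for some $M\ge1$ and some reference state $s_0$,
$$
M_k\le M,\qquad |k\sigma_K(p)-\sigma_k(s_0,p)|\le M|p|\ \text{ for all }p,\qquad r\mathbb B\subseteq K\subseteq\mathbb B. \tag{1}
$$
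The middle condition lets $K$ come from one state, an average over states, the union over states, or a fitted model.

**Example.** Suppose the dynamics commute with translations of the position, and any internal state can be reached from any other within $T_0$ steps. Resetting and then imitating gives $M_k\le2T_0$ for every $k$. The spread is also bounded if the same actions, applied from any two states, produce displacements within a bounded distance. ReQRL's fitted $k$-step sets are translates of one zonotope, so their support functions differ by at most the diameter of the set of centers.

A *maximizing sequence* for $p$ at $s$ is a sequence of $k$ actions whose displacement satisfies $\langle p,\delta\rangle\ge\sigma_k(s,p)-M|p|$. A *move* is a possibly empty prefix of such a sequence.

**Theorem 3.1 (Value recovery).** *For each $n$ and $r$ there are constants $C_0,C$ with the following property. Assume (1), let $\Omega$ belong to one of the three classes, and let $k,\rho\ge C_0M$. Use goal tolerance $C_0M$. If the balls of radius $C_0M$ about $x_s$ and $g$ lie in $\Omega$, then*
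$$
|d^*(s,g)-d_K(x_s,g)|\le C\Big[\frac Mk\,d_K(x_s,g)+\omega\Big(\frac M\rho\Big)\big(d_K(x_s,g)+\rho\big)\Big]. \tag{2}
$$
*The resulting upper bound on $d^*$ is achieved by a feasible concatenation of moves. Their covectors $p$ and stopping times depend on the state only through the observed positions.*

For $d_K\ge\rho$, the relative error is $O(M/k+\omega(M/\rho))$. The constants do not depend on $\mathcal S$ or $\mathcal A$.

**How long should the horizon be?** For a robot with bounded spread, increasing $k$ never worsens (2), even when the reachable set is larger than the maze. The bound saturates at $k\asymp M^{1/3}\rho^{2/3}$, $\sqrt{M\rho}$, and $\rho/\log(\rho/M)$ in the three classes. Information at a single horizon already gives a guarantee.

**Corollary 3.2 (One horizon).** *Suppose $r\mathbb B\subseteq K\subseteq\mathbb B$ and $|H_\tau(s,p)-(\sigma_K(-p)-1)|\le\eta|p|$ for all $s,p$, where $0<\eta\le1/(8C_0)$. Then (1) holds with $M=8\tau$ and $k=\lceil\tau/\eta\rceil$. Under the remaining conditions of Theorem 3.1, the relative error for $d_K\ge\rho$ is $O(\eta+\omega(\tau/\rho))$.*

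Conversely, an accurate critic of this form forces the spread to be small.

**Proposition 3.3 (Necessity).** *Let $\Omega=\mathbb R^n$ and $r\mathbb B\subseteq K\subseteq\mathbb B$, and let the goal tolerance be at most $E$. If $|d^*(s,g)-d_K(x_s,g)|\le E$ whenever $|g-x_s|\le k$, then $M_k\le5E$.*

## 4 Decoupling: The Price Paid at the Walls

**Example.** Consider a robot that must pause for $M$ steps before each turn. If it rounds a disc of radius $\rho$ using $J$ straight segments, it loses about $\rho/J^2$ in length and $MJ$ in pauses. The best choice of $J$ loses about $M^{2/3}\rho^{1/3}$, which is the wall term in (2).

A more elaborate critic might hope to predict this loss from the reachable sets. The next theorem rules that out.

**Theorem 4.1 (Minimax optimality).** *Take $r=1/3$. Consider smooth or grid mazes in $\mathbb R^2$, or Lipschitz mazes in $\mathbb R^3$. There are $c,C'>0$ such that, for every integer $M\ge15$ and all $k,\rho\ge C'M$, one can find a maze in the chosen class, a body $K$, a pair $(s,g)$, and two systems with the same states and positions, such that:*

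1. *both systems satisfy the hypotheses of Theorem 3.1, and $\rho\le d_K(x_s,g)\le5\rho$;*
2. *their sets $\mathcal R_j(s')$ coincide for every state $s'$ and every $j\le k$;*
3. *their optimal costs at $(s,g)$ differ by at least $c\rho\,(M/k+\omega(M/\rho))$.*

Any rule that predicts the value from $\Omega$, $s$, $g$ and these reachable sets gives the same answer for both systems. On one of them its error is at least half the gap. Hence (2) is the minimax rate. Once dynamics in goal coordinates are separated from walls, linearizing the critic and discarding the internal state cost only a constant factor in the worst case.

## 5 From Hamiltonian Maximizers to Feasible Trajectories

The harder half of Theorem 3.1 is to make the robot follow a shortest path of $d_K$. A maximizing sequence controls progress in one direction. If $K$ has a flat face, a move of duration $h$ can drift sideways by order $h$. Staying that far from the walls can cost a relative $h/\rho$, while changing moves costs $M/h$. This balance gives only the exponent $1/2$.

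We show that the drift can be confined to whichever side we choose, at no additional order of cost. Put $m=\lceil6M/r\rceil$ and $c_j=\frac79\,8^{-|j|}$, so that $\sum_{j\in\mathbb Z}c_j=1$.

**Proposition 5.1 (One-sided tracking).** *Assume (1). There is $C_1=C_1(n,r)$ with the following property. Let $I\ge1$, let $z_0,\dots,z_I\in\mathbb R^n$, and let $h_0,\dots,h_I\in[m,k/C_1]$ satisfy*
$$
h_0=h_I=m,\qquad \tfrac12\le h_{i+1}/h_i\le2,\qquad |z_{i+1}-z_i|\le2h_i .
$$
*Extend $(z_i)$ constantly at both ends, and put $\bar z_i=\sum_jc_jz_{i+j}$. For arbitrary vectors $\nu_i$, let*
$$
Q_i=\{z:|z-\bar z_i|\le C_1h_i,\ \langle\nu_i,z-\bar z_i\rangle\ge0\}.
$$
*From every state $s$, some concatenation of moves ends within $C_1m$ of $z_I$, stays in*
$$
\big([x_s,z_0]+C_1m\mathbb B\big)\cup\bigcup_{i<I}\operatorname{conv}(Q_i\cup Q_{i+1}),
$$
*and takes at most $\sum_{i<I}\|z_{i+1}-z_i\|+C_1(mI+|x_s-z_0|)$ steps.*

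The directions in which a near-optimal move can drift are also the directions in which the path can be deformed cheaply. We measure both with one norm and shift the path by the largest possible drift. All proofs are in Appendix B.

## 6 Related Work

**Quasimetrics in GCRL.** Wang et al. (2023) prove exact recovery from constraints on all feasible transitions of the full state. Giammarino & Qureshi (2026) use an isotropic gradient constraint. The finite-horizon Hamiltonian constraint, its use in goal coordinates, and its separation from the boundary are due to Yamada et al. (2026). They bound the Hamiltonian gap caused by decoupling, but give no value bound for the decoupled goal-coordinate critic.

**Averaging and homogenization.** Replacing fast dynamics by finite-time averaged velocity sets is classical (Gaitsgory, 1992); see Gaitsgory & Shvartsman (2024) for a recent result. Grammel (2003) obtains error $O(\varepsilon^{1/3})$ under transitivity of the fast system, allowing dependence on the slow variable but no walls.

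For periodic metrics and convex Hamilton–Jacobi equations in the whole space, Burago (1992) and Tran & Yu (2021) obtain bounded additive error. Cooperman (2021) obtains logarithmic error by the method of Alexander (1997). Han et al. (2024) treat state constraints whose obstacles are themselves periodic and microscopic. These arguments translate and reassemble pieces of trajectories. Assumption (1) does not allow this, and the logarithm in our grid bound cannot be removed.

**Convex geometry and approachability.** Our feedback rule is that of Blackwell (1956). We apply it in norms whose unit balls are Macbeath regions of a space-time cone. The comparison between caps and such regions goes back to Macbeath (1952) and underlies economic cap coverings (Bárány & Larman, 1988). Lemma B.2 plays the role of Alexander's convex hull approximation property.

## 7 Conclusion

We determined how accurately wall-free reachability in goal coordinates, together with the maze, determines goal-reaching cost. The finite-horizon Hamiltonian attains the best possible rate, and its maximizers suffice for near-optimal control. The remaining error is governed by the spread, the horizon, and the regularity of the walls. Appendix A describes the scope of these results.

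# Appendix

## A Limitations and Future Work

We analyze the exact optimizer under a state-independent Hamiltonian. We do not analyze sampling, neural optimization, soft penalties, or ReQRL's isotropic boundary regularizer. Our policy needs access to maximizing sequences and differs from the advantage-weighted policy used in practice. The constants are not optimized.

Assumption (1) describes terrain that is uniform at large scales, on which the robot can eventually move in every goal direction. Walls act as constraints, so the robot cannot gain speed by pushing against them. Wall contact, varying terrain, and stochastic dynamics are not covered.

## B Theoretical Analysis

Put $N=n+1$, and note that $|z|\le\|z\|\le|z|/r$. Constants $C$ depend only on $n$ and $r$. We choose $C_1$, then an auxiliary constant $D$, and then $C_0$. Nothing before the proof of Theorem 3.1 depends on $D$ or $C_0$. The three lemmas assume (1).

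We first show that $K$ describes every horizon up to $k$, and that maximizing sequences are efficient on every prefix.

**Lemma B.1 (Shorter horizons).** *Let $0\le j\le k$. Every $\delta\in\mathcal R_j(s)$ satisfies $\|\delta\|\le j+m$. The displacement $\delta_j$ after $j$ steps of a maximizing sequence for $p$ satisfies $\langle p,\delta_j\rangle\ge(j-2m)\sigma_K(p)$.*

*Proof.* Fix a unit vector $p$ and put $b_j=\sigma_j(s_0,p)-(j/k)\sigma_k(s_0,p)$. Splitting trajectories after $i$ steps gives $|b_{i+j}-b_i-b_j|\le M$ for $i+j\le k$. Let $\beta=\max_j|b_j|$. For $j\le k/2$, we have $|b_j|\le(\beta+M)/2$. For $j>k/2$, the identity $b_k=0$ gives $|b_j|\le|b_{k-j}|+M\le(\beta+3M)/2$. Hence $\beta\le3M$, and (1) yields
$$
|\sigma_j(s,p)-j\sigma_K(p)|\le5M|p|\quad\text{for all }s,p.
$$
Since $\sigma_K(p)\ge r|p|$, this proves the first claim. It also gives $\langle p,\delta_k\rangle\ge(k-m)\sigma_K(p)$. Subtracting $\langle p,\delta_k-\delta_j\rangle\le(k-j+m)\sigma_K(p)$ proves the second. ∎

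**Space-time norms.** For $w=(z,t)\in\mathbb R^N$, write $\mathsf x(w)=z$ and $\mathsf t(w)=t$. Let $\mathbf 1=(0,1)$ and $\mathcal C=\{(z,t):\|z\|\le t\}$. Write $v\preceq w$ when $w-v\in\mathcal C$. Each $w$ in the interior of $\mathcal C$ defines a norm
$$
\|e\|_w=\min\{\lambda\ge0:-\lambda w\preceq e\preceq\lambda w\},
$$
whose dual norm we denote by $\|\cdot\|_w^*$. We use three facts:
$$
v\preceq\Lambda w\ \Rightarrow\ \|e\|_w\le\Lambda\|e\|_v,\qquad
\|(z,t)\|_{\mathbf 1}\le|t|+|z|/r,\qquad
|\mathsf x(e)|,\,|\mathsf t(e)|\le\|e\|_w\,\mathsf t(w). \tag{3}
$$
The first two follow from the definition. For the third, scale to $\|e\|_w=1$ and use the two inequalities $|\mathsf x(w\pm e)|\le\mathsf t(w\pm e)$.

After $j$ steps of a move, define its *increment* as $y_j=(\delta_j,j+m)$. This overcounts the duration by $m$, and Lemma B.1 gives $y_j\in\mathcal C$. The next lemma says that one move can stay near a desired increment while erring in a prescribed direction.

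**Lemma B.2 (One move).** *Let $u\succeq14Nm\mathbf 1$ and $\mathsf t(u)\le k/(2N)$. For every state and every linear functional $f$ on $\mathbb R^N$, there is a move whose intermediate and final increments satisfy $0\preceq y_j\preceq3Nu$, and whose final increment $y$ satisfies $f(y-u)\ge\frac12\|f\|_u^*$.*

*Proof.* We may assume $\|f\|_u^*=1$. Let $\mathcal D$ be the set of linear functionals that are nonnegative on $\mathcal C$ and equal $1$ at $u$. It is an $n$-dimensional convex body, and duality gives $\|e\|_u=\max_{q'\in\mathcal D}|q'(e)|$.

Let $q$ be the centroid of $\mathcal D$. Minkowski's centroid inequality states that $\mathcal D-q\subseteq-n(\mathcal D-q)$ (see Schneider, 2014). Thus each $q'\in\mathcal D$ satisfies $q'+nq''=Nq$ for some $q''\in\mathcal D$. Consequently,
$$
q(y)\le\|y\|_u\le Nq(y)\qquad(y\in\mathcal C). \tag{4}
$$

Let $\lambda=\max\{f(y):y\in\mathcal C,\ q(y)=1\}$. By (4), the maximum is attained and $|\lambda|\le N$. The functional $\phi=\lambda q-f$ is nonnegative on $\mathcal C$ and vanishes at a nonzero point of $\mathcal C$. It therefore has the form $\phi(z,t)=t\sigma_K(p)-\langle p,z\rangle$ for some $p$. Start a maximizing sequence for this $p$.

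Put $\epsilon=1/(14N)$. Since $\|m\mathbf 1\|_u\le\epsilon$, Lemma B.1 gives
$$
\phi(y_j)\le3m\phi(\mathbf 1)\le3(N+1)\epsilon\qquad(0\le j\le k).
$$
Choose $e$ with $\|e\|_u=f(e)=1$, and put $\theta=q(u+e)\in[0,2]$. Because $u+e\in\mathcal C$, we have $\lambda\theta\ge f(u)+1$.

By (3), $q(y_0)\le\epsilon$ and $|q(y_{j+1})-q(y_j)|\le\epsilon$. By (3) and (4), $q(y_k)\ge k/(N\mathsf t(u))\ge2$. Stop at the first $j$ for which $q(y_j)\ge\theta$. The final increment has $q(y)\in[\theta,\theta+\epsilon]$, and (4) gives $y_j\preceq3Nu$ up to that time. Finally,
$$
f(y)=\lambda q(y)-\phi(y)\ge f(u)+1-(4N+3)\epsilon\ge f(u)+\tfrac12.\qquad∎
$$

Repeating such moves tracks any space-time polygon whose successive edges are comparable.

**Lemma B.3 (Tracking).** *There is an integer $J=J(n)$ with the following property. Let $Z_0,\dots,Z_I\in\mathbb R^N$ have edges $w_i=Z_{i+1}-Z_i$ satisfying*
$$
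w_i\succeq14NJm\mathbf 1,\qquad \mathsf t(w_i)\le k,\qquad w_i\preceq24w_{i+1}.
$$
*From any state at position $\mathsf x(Z_0)$, there is a trajectory consisting of $J$ moves per edge. Along edge $i$, its positions have the form $\mathsf x(Z+e)$ with $Z\in[Z_i,Z_{i+1}]$ and $\|e\|_{w_i}\le1/216$. Its increments sum to $Z_I-Z_0+e$ for some $e$ with $\|e\|_{w_{I-1}}\le1/216$.*

*Proof.* Put $a=18N^{5/2}$ and $A=2a\sqrt N$, and take $J\ge216(24A\sqrt N+3N)$. On edge $i$, let $u=w_i/J$, which satisfies the hypotheses of Lemma B.2. After $l$ moves on this edge, define the error $e$ as the sum of all increments so far minus $Z_i+lu-Z_0$.

We show that if $\|e\|_u\le24A$ at the start of an edge, then $\|e\|_u\le A$ at its end. The initial error is zero, so by (3) this applies to every edge in turn.

John's theorem for symmetric convex bodies gives a Euclidean norm with $|e|_E\le\|e\|_u\le\sqrt N|e|_E$ (see Schneider, 2014). Apply Lemma B.2 to $f=-\langle e,\cdot\rangle_E$, for which $\|f\|_u^*\ge|e|_E/\sqrt N$. Since $\|y-u\|_u\le3N$, the new error $e'=e+y-u$ satisfies
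$$
|e'|_E^2\le|e|_E^2-|e|_E/\sqrt N+9N^2 .
$$
If $|e|_E\ge a$, this gives $|e'|_E\le|e|_E-1/(4\sqrt N)$. Otherwise, $|e'|_E\le a+3N\le2a$.

Thus $|e|_E\le24A$ throughout the edge. Since $J\ge96A\sqrt N$, we have $|e|_E\le2a$, and hence $\|e\|_u\le A$, at its end. Positions within a move add at most $3N$ to the error in $\|\cdot\|_u$. The conclusions follow from $\|\cdot\|_{w_i}=\|\cdot\|_u/J$. ∎

We now make the edges comparable by averaging, and then shift the polygon so that every error falls on the desired side.

**Proof of Proposition 5.1.** *Averaging.* Put $L=28NJm$ and, for $i\in\mathbb Z$,
$$
u_i=(z_{i+1}-z_i,\ \|z_{i+1}-z_i\|+L),\qquad v_i=\sum_jc_ju_{i+j}.
$$
Each $u_i\succeq L\mathbf 1$, adjacent weights differ by a factor $8$, and $|z_{i+j+1}-z_{i+j}|\le2^{|j|+1}h_i$. Therefore, for $0\le i\le I$,
$$
v_i\succeq L\mathbf 1,\qquad v_{i\pm1}\preceq8v_i,\qquad \mathsf t(v_i)\le Ch_i .
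$$
Let $Y_0=(\bar z_0,0)$ and $Y_{i+1}=Y_i+v_i$. Then $\mathsf x(Y_i)=\bar z_i$, and
$$
\mathsf t(Y_I)\le\sum_{i<I}\|z_{i+1}-z_i\|+LI. \tag{5}
$$

*Shifting.* Let $e_i$ maximize $\langle\nu_i,\mathsf x(e)\rangle$ over $\|e\|_{v_i}\le1/18$, and put $Z_i=Y_i+e_i$. The edges $w_i=v_i+e_{i+1}-e_i$ satisfy $\|w_i-v_i\|_{v_i}\le(1+8)/18$. Hence
$$
\tfrac12v_i\preceq w_i\preceq\tfrac32v_i .
$$
They meet all hypotheses of Lemma B.3 when $C_1$ is large.

If $\|e\|_{w_i}\le1/216$, then $\|e\|_{v_l}\le1/18$ for both $l=i$ and $l=i+1$. Comparing $e_l$ with the competitor $-e$ gives $\langle\nu_l,\mathsf x(e_l+e)\rangle\ge0$. Also, $|\mathsf x(e_l+e)|\le Ch_l$ by (3). Thus $\mathsf x(Z_l+e)\in Q_l$ for both values of $l$. All positions along edge $i$ therefore lie in $\operatorname{conv}(Q_i\cup Q_{i+1})$.

*Endpoints.* Since $h_0=h_I=m$, the points $\mathsf x(Z_0)$ and $\mathsf x(Z_I)$ are within $Cm$ of $z_0$ and $z_I$. Let $\Delta=\mathsf x(Z_0)-x_s$. Prepend $I'=1+\lceil2|\Delta|/(rL)\rceil$ edges equal to $w=(\Delta/I',L)$. They satisfy $\frac L2\mathbf 1\preceq w\preceq\frac{3L}2\mathbf 1\preceq3w_0$, so Lemma B.3 applies to the extended polygon, starting from $s$.

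Along the new edges, the robot stays within $Cm$ of $[x_s,z_0]$. These edges have total duration at most $C(m+|x_s-z_0|)$. The shifts telescope, so they and the final tracking error change the duration in (5) by at most $Cm$. The final position is within $Cm$ of $z_I$. ∎

We need two more observations before proving the main theorem. First, in Proposition 5.1 we have $|z_{i+j}-z_i|\le2^{|j|+2}h_i$. Thus $\sum_jc_j|z_{i+j}-z_i|^2\le25h_i^2$, which gives
$$
|\bar z_i-z_i|\le5h_i,\qquad \sum_jc_j|z_{i+j}-\bar z_i|^2\le25h_i^2. \tag{6}
$$

Second, given $T\ge0$, $h\ge m$ and $\alpha\in(0,\frac12]$, partition $[0,T]$ by
$$
t_0=0,\qquad h_i=\max\{m,\min(h,\alpha t_i,\alpha(T-t_i))\},\qquad t_{i+1}=\min(T,t_i+h_i). \tag{7}
$$
Stop at the first $I\ge1$ with $t_I=T$. Then $h_0=h_I=m$, the sequence $(h_i)$ is unimodal, and $|h_{i+1}-h_i|\le h_i/2$. At most $T/h+1$ steps have $h_i=h$. During the other steps, $t_i$ grows or $T-t_i$ shrinks geometrically. Hence $I\le T/h+C_\alpha\log(2h/m)$.

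**Proof of Theorem 3.1.** Write $T=d_K(x_s,g)$ and $\omega=\omega(M/\rho)$. Choose a shortest path $\gamma:[0,T]\to\Omega$ with $\dot\gamma\in K$.

*Step 1: parameters for smooth and Lipschitz mazes.* Set
$$
\begin{aligned}
\text{smooth:}\quad & h=\lfloor\min(k/C_1,\ m^{1/3}\rho^{2/3})\rfloor, & \kappa&=Dh^2/\rho,\quad V=\nabla b;\\
\text{Lipschitz:}\quad & h=\lfloor\min(k/C_1,\ \sqrt{m\rho})\rfloor, & \kappa&=Dh.
\end{aligned}
$$
Here $D\ge2/r$ is a large constant. Taking $C_0$ large ensures that $h\ge m$ and that $Dh/\rho$ is as small as we need. In particular, $\kappa\le\rho$. In both cases, $m/h\le C(M/k+\omega)$ and $\kappa+m\log(2h/m)\le C\rho\omega$. It therefore suffices to bound the error by $CE$, where
$$
E=(m/h+\kappa/\rho)T+\kappa+m\log(2h/m).
$$

In the smooth case, Taylor's inequality gives
$$
b(x+\theta V(x))\ge\theta/2\quad(x\in\Omega,\ 0\le\theta\le\rho),\qquad
\min_{[y,y']}b\ge\min\{b(y),b(y')\}-\frac{|y-y'|^2}{8\rho}. \tag{8}
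$$

*Step 2: upper bound in smooth mazes.* Use (7) with $\alpha=1/2$, and put
$$
\kappa_i=Dh_i^2/\rho,\qquad z_i=\gamma(t_i)+\kappa_iV(\gamma(t_i)),\qquad \nu_i=\nabla b(\bar z_i).
$$
The vector $z_{i+1}-z_i$ differs from $\gamma(t_{i+1})-\gamma(t_i)$ by at most
$$
|\kappa_{i+1}-\kappa_i|+\kappa_i(t_{i+1}-t_i)/\rho\le h_i .
$$
So Proposition 5.1 applies. By unimodality, $\sum|\kappa_{i+1}-\kappa_i|\le2\kappa$, and the resulting trajectory takes at most $T+CE$ steps.

To check feasibility, expand $b$ about $\bar z_i$ and average over the points $z_{i+j}\in\Omega$. The linear terms cancel, so (6) and (8) give
$$
b(\bar z_i)\ge\sum_jc_jb(z_{i+j})-\frac{25h_i^2}{2\rho}\ge\Big(\frac{7D}{18}-\frac{25}2\Big)\frac{h_i^2}\rho .
$$
On $Q_i$, the linear term is nonnegative, so $b\ge b(\bar z_i)-C_1^2h_i^2/(2\rho)$. A segment from $Q_i$ to $Q_{i+1}$ has length at most $(3C_1+17)h_i$. By (8), choosing $D$ large in terms of $C_1$ makes $b\ge0$ on $\operatorname{conv}(Q_i\cup Q_{i+1})$.

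Finally, $\kappa_0=\kappa_I\le m$. The initial portion thus stays within $(C_1+1)m\le C_0M$ of $x_s$, and the endpoint is within the same distance of $g$.

*Step 3: upper bound in Lipschitz mazes.* Let $P(x)=x+\kappa V(x)$. Use the same partition with $z_i=P(\gamma(t_i))$ and $\nu_i=0$. Then $|z_{i+1}-z_i|\le2h_i$ and $\sum\|z_{i+1}-z_i\|\le T+\kappa T/(r\rho)$. For large $D$,
$$
\operatorname{conv}(Q_i\cup Q_{i+1})\subseteq z_i+r\kappa\mathbb B\subseteq\Omega .
$$
After applying Proposition 5.1, apply it again to the constant polygon at $g$, with $I=1$.

The initial and final portions stay within $2C_1m$ of $[x,P(x)]$, for $x=x_s$ and $x=g$ respectively. The point $x+\theta V(x)$ has clearance at least $\max(C_0M-\theta,r\theta)\ge rC_0M/2\ge2C_1m$. The whole trajectory is therefore feasible, and it takes at most $T+CE$ steps.

*Step 4: lower bound in both classes.* We may assume $d^*\le T$. Sample an optimal trajectory every $h$ steps and at its end, obtaining positions $y_0,\dots,y_l$. With $P(x)=x+\kappa V(x)$, consider the polygon
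$$
y_0,\ P(y_0),\ P(y_1),\ \dots,\ P(y_l),\ y_l,\ g .
$$
Each chord $[P(y_i),P(y_{i+1})]$ has Euclidean length at most $2h$. It lies in $\Omega$ by (8) in the smooth case, and because $r\kappa\ge2h$ in the Lipschitz case. The two segments along $V$ lie in $\Omega$, and the last segment lies in the ball about $g$. Lemma B.1 now gives
$$
T\le d^*+m(d^*/h+1)+\kappa d^*/(r\rho)+(2\kappa+C_0M)/r\le d^*+CE .
$$

*Step 5: local structure of grid mazes.* Around a grid vertex $v\in\Omega$, the maze agrees on $v+(-\rho,\rho)^2$ with $v+\Sigma$, where $\Sigma$ is a union of consecutive closed quadrants. There is a quadrant $\Gamma$ with $\Sigma+\Gamma\subseteq\Sigma$: take the middle one if $\Sigma$ has three quadrants, and any quadrant of $\Sigma$ otherwise. Let $V_v\in\{\pm1\}^2$ be the diagonal of $\Gamma$.

Divide each free cell into four equal closed squares. Each such quarter $F$ contains one grid vertex $v$. With $\kappa=2C_1m\le\rho/8$, we have $\kappa V_v+\kappa\mathbb B\subset\Gamma$, so
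$$
F+\kappa V_v+\kappa\mathbb B\subseteq\Omega. \tag{9}
$$
Also, any two points of $\Omega$ at distance at most $1$ have $d_K$-distance at most $2/r$. Indeed, near a closest vertex, each can be moved along an axis direction in $\Gamma$, by at most $1$, to a common point.

*Step 6: upper bound in grid mazes.* The path $\gamma$ meets at most $C(1+T/\rho)$ quarters. Successively replace it, up to its last exit from the current quarter, by a chord. After subdividing, we obtain a polygon of gauge length at most $T$ with at most $C(1+T/\rho)$ segments. Each lies in one quarter and has Euclidean length at most $\rho/8$.

Consider a segment $[a,a']\subset F$ of Euclidean length $\ell$. By symmetry, assume its horizontal extent is at least its vertical extent. Partition it by arclength using (7), with
$$
h=\lfloor\min(k/C_1,\rho)\rfloor,\qquad \alpha=1/(2C_1+10),
$$
and call the nodes $z_i$. One horizontal side of $F$ is at distance at least $\rho/8$ from the whole segment. Let every $\nu_i$ be the vertical unit vector pointing toward that side.

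The points $\bar z_i$ lie on the segment. If $h_i>m$, then $(C_1+5)h_i\le\frac12\min(t_i,\ell-t_i)$. By (6), $Q_i$ then crosses neither vertical side of $F$ nor the distant horizontal side. The choice of $\nu_i$ prevents it from crossing the remaining side. If $h_i=m$, then $Q_i\subseteq F+C_1m\mathbb B$. All the hulls $\operatorname{conv}(Q_i\cup Q_{i+1})$ thus lie in the convex set $F+C_1m\mathbb B$.

Translate this polygon by $\kappa V_v$ and apply Proposition 5.1. By (9), the translated hulls lie in $\Omega$. Do this for each segment in order.

At a junction $a$, the connecting portion stays in the convex hull of the balls $a+\kappa V_v+\kappa\mathbb B$ and $a+\kappa V_{v'}+\kappa\mathbb B$ belonging to the two segments. If $v=v'$, this hull is a single ball in $\Omega$. Otherwise, one coordinate of $a$ is an odd multiple of $\rho/2$. The set $\Omega\cap(a+[-\rho/4,\rho/4]^2)$ is then convex and contains both balls. The first connecting portion stays within $C_0M$ of $x_s$, and the endpoint is within $C_0M$ of $g$. Summing durations gives
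$$
d^*\le T+CmT/h+Cm\log(2\rho/m)(1+T/\rho),
$$
which is the required upper bound.

*Step 7: lower bound in grid mazes.* Again assume $d^*\le T$. Choose a free cell containing the first position of an optimal trajectory, and draw the chord to its last position in that cell. Advance one step and repeat. No cell is used twice, so there are at most $C(1+d^*/\rho)$ chords.

By Lemma B.1, a chord spanning $j$ steps has gauge length at most $j+m(j/k+1)$. By Step 5, each intervening step costs at most $2/r$. Adding the final segment to $g$ gives
$$
T\le d^*+md^*/k+Cm(1+d^*/\rho).
$$
This completes the proof of (2). The trajectories in Steps 2, 3 and 6 consist of moves selected as in Lemma B.3, whose feedback uses only positions and elapsed times. ∎

The other two statements of Section 3 follow directly from the definitions.

**Proof of Corollary 3.2.** Split $j$ steps into blocks of length $\tau$ and a remainder. For unit $p$ and $j\le k$, this gives $|\sigma_j(s,p)-j\sigma_K(p)|\le\eta j+2\tau\le4\tau$. Thus (1) holds with $M=8\tau$, and $M/k\le8\eta\le1/C_0$. ∎

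**Proof of Proposition 3.3.** Fix $j\le k$ and a unit vector $p$. If $\delta\in\mathcal R_j(s)$, then $d^*(s,x_s+\delta)\le j$, so $\|\delta\|\le j+E$. Hence $\sigma_j(s,p)\le j\sigma_K(p)+E$.

It remains to show $\sigma_j(s,p)\ge j\sigma_K(p)-4E$. This is immediate for $j\le E$. Otherwise, let $v$ maximize $\langle p,\cdot\rangle$ on $K$, and put $g=x_s+(j-E)v$. An optimal trajectory ends within $E$ of $g$ at a time in $[j-2E,j]$. Extending it arbitrarily to time $j$ proves the bound. ∎

We finish by constructing systems that reachability cannot distinguish.

**Proof of Theorem 4.1.** Constants here may depend on $C_0$, and $C'$ is chosen last.

*Twins.* In each system below, a state consists of a position and a mode. Every one-step displacement belongs to a set $W\ni0$, and $K=\operatorname{conv}W$. There is a starting mode $\circ$ from which
$$
\mathcal R_j=W+\dots+W\quad(j\text{ terms}),\qquad j\le k. \tag{10}
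$$
The *twin* has the same transitions, except that in mode $\circ$ it executes any displacement in $W$ and remains in $\circ$. It also satisfies (10). From any other state, the two systems agree until they first enter $\circ$. Their reachable sets therefore agree at every state for $j\le k$, and so do their spreads.

Let $d_1$ be the original system's optimal cost from mode $\circ$, and let $d_2$ be the twin's. The twin can copy any trajectory of the original.

*Pausing to turn.* A *run* is a sequence of equal displacements. Consider a system that can make at most seven runs after leaving $\circ$. At any time it may begin a pause of $M$ motionless steps, which returns it to $\circ$. An attempted eighth run also begins a pause.

Equation (10) holds if $W$ is convex, by using one run. It holds if $|W|\le7$, by sorting the displacements. From every state, $(j-M)\sigma_K\le\sigma_j\le j\sigma_K$, so the spread is at most $M$.

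*Smooth walls.* Use this system with $W=\mathbb B$ and $\Omega=\{|x|\ge\rho\}$. The maze is smooth, with $b=|x|-\rho$ outside the disc and $b=(|x|^2-\rho^2)/(2\rho)$ inside. Put the start and goal at $\mp(\rho+C_0M,0)$. Following the circle gives $d_2\le\pi\rho+CM$.

Interpolate an optimal trajectory of the original system, and append a segment to $g$. We obtain a polygon with $l$ segments, one per run and one appended. It avoids the open disc of radius $R=\rho-1$.

A segment avoiding this disc and subtending an angle $\theta$ at its center has length at least
$$
2R\tan(\theta/2)\ge R(\theta+\theta^3/12).
$$
To see this, split the segment at its point closest to the center. A piece subtending $\theta'$ has length at least $R\tan\theta'$, and $\tan$ is convex on $[0,\pi/2)$. The angles of the segments sum to at least $\pi$, and there are at least $(l-1)/7-1$ pauses. Hence
$$
d_1\ge\pi R+\frac{\pi^3R}{12l^2}+\frac{Ml}7-CM\ge d_2+cM^{2/3}\rho^{1/3}-CM .
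$$

*Lipschitz walls.* Use the same system with
$$
W=\{0,\ \tfrac12(\pm1,\pm1,0),\ \tfrac12(0,0,\pm1)\},\qquad \Omega=\{x_3\ge|x_2|\},\qquad V=(0,0,1).
$$
Here $|W|=7$ and $\|x\|=2(\max(|x_1|,|x_2|)+|x_3|)$, so $r=1/3$ is admissible. Put the start at $(0,0,2C_0M)$ and the goal at $(\rho,0,2C_0M)$. Alternating two horizontal displacements gives $d_2\le2\rho$.

Suppose an optimal trajectory of the original system has maximum height $Z$. It takes at least $2Z-CM$ vertical steps and at least $2\rho-CM\ge\rho$ horizontal steps. Since $|x_2|\le Z$, each horizontal run lasts at most $4Z$ steps. Thus
$$
d_1\ge2\rho+2Z+\frac{M\rho}{28Z}-CM\ge d_2+c\sqrt{M\rho}-CM .
$$

*Grid walls.* Take $W=\mathbb B$ and $\mu=\lfloor M/15\rfloor$. From $\circ$, the system can make one run, so (10) holds. Changing the action causes one motionless step and enters a permanent mode $*$. In that mode, an action $a\in\mathbb B$ at position $x$ is executed if
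$$
|x|<4\mu\qquad\text{or}\qquad |x|-|x+a|\le1-\mu/|x|.
$$
Otherwise the robot does not move.

We first bound the spread. Suppose $R=|x|\ge4\mu$, and define $\theta\in(0,\pi/4]$ by $\sin^2\theta=2\mu/R$. Let $a$ be a unit vector making an angle at least $\theta$ with $-x$. We claim that $a$ can be repeated forever from $x$ in mode $*$. Steps from points $y$ with $\langle a,y\rangle\ge0$ are clearly allowed. At any other point $y$ of the ray, $|y|\le R$, and the line's squared distance from the origin is at least $2\mu R$. Therefore
$$
|y|-|y+a|\le-\langle a,y\rangle/|y|\le\sqrt{1-2\mu/|y|}\le1-\mu/|y| ,
$$
which proves the claim.

Now fix a unit vector $p$, and measure loss as elapsed time minus progress along $p$. Entering mode $*$ and moving outward until $|x|\ge4\mu$ loses at most $1+8\mu$. If the claim then applies to $p$, follow $p$. Otherwise, choose $a$ at angle $\theta$ from $-x$ and within $\theta$ of $p$, and follow it for $\lceil2R\rceil$ steps. This loses at most $3R(1-\cos\theta)\le6\mu$. It ends at a point $y$ with $\langle p,y\rangle\ge0$, from which $p$ can be followed forever. Thus $j-M\le\sigma_j(s,p)\le j$ for every $s$ and $j$, and the spread is at most $M$.

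Take $\Omega=\mathbb R^2\setminus\big((2\rho,3\rho)\times(-\rho,\rho)\big)$, with start $(4\rho,0)$ and goal $0$. No feasible initial run reaches $\rho\mathbb B$. An optimal trajectory is therefore in mode $*$ at its first time $t_0$ in that disc. Copying it until $t_0$ and then going straight gives $d_2\le t_0+\rho$.

Let $\Phi(u)=u+\mu\log u$. In mode $*$, a step from radius $u\ge4\mu$ decreases $\Phi$ by at most
$$
\Big(1-\frac\mu u\Big)\Big(1+\frac\mu{u-\mu}\Big)=1 .
$$
Consequently,
$$
d_1\ge t_0+\Phi(\rho-1)-\Phi(C_0M)\ge d_2+\mu\log(\rho/M)-CM .
$$

*The horizon term.* In any of these three mazes, keep $W$ and the endpoints. Use a system that cycles through $k$ steps of freely chosen displacements followed by $M$ motionless steps, with $\circ$ the start of the cycle. Equation (10) holds. Any $k$ consecutive steps include at most $M$ forced motionless ones, so the spread is at most $M$. The twin can omit the pauses, and $d_2\ge\rho$. Hence $d_1-d_2\ge M\rho/k-M$.

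*Conclusion.* In each maze, $\rho\le d_K\le5\rho$ and the endpoints have the required clearance. Condition (1) holds with a reference state in mode $\circ$. Choosing the better of the two pairs of systems gives
$$
d_1-d_2\ge c\rho\max\{M/k,\ \omega(M/\rho)\}-CM .
$$
In all three classes, $\omega(u)/u\to\infty$ as $u\to0$. For large $C'$, the last term is therefore absorbed, which proves the theorem. ∎
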